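# Blockwise Adaptivity: A Sharp Error Floor and a Provable Gain over Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and its blockwise variants are run in practice with a fixed second-moment parameter $\alpha$. Their stationarity error then need not vanish, even when the stepsize decays. For blockwise adaptive gradient with momentum (BAGM), Zheng and Kwok bound this error floor by $\mathcal O(1)$. Later analyses give order $\sqrt{1-\alpha}$ times a noise level summed over all coordinates. In this paper, we determine the worst-case floor up to constant factors, for every partition into at least two blocks and every stabilizer $\epsilon>0$. Only smoothness and bounded variance are needed, and the constants are absolute when the momentum parameter is at most $\alpha$. For small $\epsilon$, the true order is $\sqrt{(1-\alpha)/\log(1/(1-\alpha))}$. The floor also depends on the largest eigenvalue of each block's noise covariance. As a result, there are $d$-dimensional problems on which using $B$ blocks lowers the floor of Adam by a factor of order $\sqrt{d/B}$ for small $\epsilon$, and $d/B$ for large $\epsilon$. The analysis also sharpens the noise term in the bound of Zheng and Kwok for all of their schedules.

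## 1 Introduction

Deep networks are commonly trained with adaptive methods such as Adagrad [3] and Adam [2], which keep one stepsize per coordinate. Zheng and Kwok [1] proposed BAGM, which keeps one stepsize per block of parameters. Their main theorem bounds the gradient norm on smooth nonconvex problems. It gives $\mathcal O(\log T/\sqrt T)$ when past squared gradients have polynomial weights, and $\mathcal O(1)$ when they are averaged exponentially with a parameter $\alpha$.

The exponential average is the one used in practice, and in all the deep network experiments of [1]. Some error floor is unavoidable in this case [4]. Its size has been bounded from above [7, 8, 9], but to our knowledge no matching lower bound is known. Moreover, the comparison of blockwise and coordinate-wise adaptivity in [1] is between two upper bounds, and so does not separate the methods.

In this paper, we consider the problem

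$$\min_\theta F(\theta)=\mathbf E_z[f(\theta;z)]$$

and prove three results.

- For every schedule allowed in [1], we obtain a smaller noise term, under bounded variance instead of bounded second moment (Theorem 1).
- For exponential averaging, we bound the floor by an explicit quantity $\Psi$, which is $o(\sqrt{1-\alpha})$ uniformly in $\epsilon$ (Theorem 2).
- We show that $\Psi$ is the exact order of the worst-case floor whenever there are at least two blocks (Theorem 3). This gives a separation between BAGM and Adam that is polynomial in the block size.

**Notations.** The $d$ coordinates are split into $B$ blocks of sizes $d_1,\dots,d_B$. For a vector $x$, $x_b$ is its $b$th block and $\|x\|$ is its Euclidean norm. $\mathcal F_t$ is the history up to and including the $t$th stochastic gradient $g_t$. The symbols $\mathbf E_t$, $\mathbf P_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ are conditional on $\mathcal F_{t-1}$. Finally, $x_+=\max(x,0)$.

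## 2 Related Work

The analysis in [1] builds on those of Adagrad with a global stepsize [5] and of weighted AdaEMA [6]. Défossez et al. [7] bound the floor of Adam by order $d\sqrt{1-\alpha}$ for almost surely bounded gradients. The closest result to ours is by Xie et al. [8]. They study blockwise Adam without momentum under bounded variance, and their non-vanishing term is

$$\sqrt{1-\alpha}\,\sum_b d_b\sigma_b, \tag{1}$$

where $d_b\sigma_b^2$ bounds the variance of block $b$.

Other work considers different settings. For finite sums, Zhang et al. [9] show that Adam reaches a neighborhood of the critical points when $\alpha$ is large. An error term linear in $1-\alpha$, with inverse powers of $\epsilon$, appears in the tracking analysis of [16]. Vanishing rates are known when $\alpha$ is tuned to the horizon [11, 12, 14], and for blockwise methods of Adagrad type [17].

Our proofs borrow several ideas. The logarithmic sum bound and the Hölder step come from [5, 6], and the expansion of the momentum into past gradients follows [7]. The previous denominator is used as a predictable proxy in [10], and a free parameter is added to the proxy in [13].

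For the lower bound, rare large gradients that make Adam move uphill go back to Reddi et al. [4]. Jin et al. [14] use height gained in this way to pay for a later descent. The stationary mean update that we compute is a blockwise form of the Adam vector field [15].

The new steps are a variance bound for the total future stepsize of a gradient (Lemma 2), the logarithmic gain (Lemma 4), and a construction that matches the resulting bound in all parameters.

## 3 Error Floor of Blockwise Adaptive Descent

### 3.1 Blockwise Adaptive Gradient with Momentum

BAGM [1] takes stepsizes $\eta_t>0$, weights $a_t>0$, momentum parameters $\beta_t\in[0,1)$ and $\epsilon>0$. Let $A_t=\sum_{i\le t}a_i$. From a fixed $\theta_1$ and $v_0=0$, $m_0=0$, it computes

$$v_{t,b}=v_{t-1,b}+a_t\frac{\|g_{t,b}\|^2}{d_b},\qquad \hat v_{t,b}=\frac{v_{t,b}}{A_t},$$

$$m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad \theta_{t+1,b}=\theta_{t,b}-\frac{\eta_tm_{t,b}}{\sqrt{\hat v_{t,b}}+\epsilon}.$$

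We write $\kappa_t=a_t/A_t$ and $c_{i,t}=(1-\beta_i)\prod_{j=i+1}^t\beta_j$, so that $m_t=\sum_{i=1}^tc_{i,t}g_i$.

Theorem 1 of [1] assumes

$$\mathbf E_t\|g_{t,b}\|^2\le d_b\sigma_b^2. \tag{2}$$

Up to factors that depend on the schedule, it bounds $\min_{t\le T}(\mathbf E\|\nabla F(\theta_t)\|^{4/3})^{3/2}$ by

$$\frac{\sqrt{\bar v_{T,B}}+\epsilon}{T\eta_T}\left[\Delta+\sum_bd_b(\sigma_b+L\eta_1)\left(\eta_1\log\Big(1+\frac{\sigma_b^2}{\epsilon^2}\Big)+\sum_{t=1}^T\eta_t\sqrt{\kappa_t}\right)\right]. \tag{3}$$

Here $L$ is the smoothness constant, $\Delta=F(\theta_1)-\inf F$, and $\bar v_{T,B}=\max_{t\le T}\mathbf E[\max_b\mathbf E_t\hat v_{t,b}]$.

### 3.2 Convergence Analysis

**Assumption 1.** $F$ is $L$-smooth with $L>0$, and $\Delta<\infty$.

**Assumption 2.** $\mathbf E_tg_t=\nabla F(\theta_t)$. The conditional covariance matrix of $g_{t,b}$ has trace at most $d_b\sigma_b^2$ and largest eigenvalue at most $s_b^2$, where $0<\sigma_b\le s_b\le\sigma_b\sqrt{d_b}$.

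The last inequalities lose no generality, since otherwise one of the two bounds can be lowered. Condition (2) implies Assumption 2 with $s_b=\sigma_b\sqrt{d_b}$. For uncorrelated coordinates with variances at most $\sigma_b^2$, one can take $s_b=\sigma_b$. We write $\bar s_b=s_b/\sqrt{d_b}$, so that $\bar s_b\le\sigma_b$.

**Assumption 3.** There are $\nu\ge1$, $r\in[0,1)$ and a non-increasing sequence $\Gamma_t\ge1$ such that:

1. $a_t$ is non-decreasing, $\kappa_t$ is non-increasing, and $A_2/A_1\le\nu$;
2. $w_t=\eta_t/\sqrt{\kappa_t}$ satisfies $w_t\le\nu w_i$ for $i\le t$;
3. $\beta_t\le r$, and $c_{i,t}\sqrt{A_t/A_i}\le\Gamma_i(1-r)r^{t-i}$ for $i\le t$.

This follows from Assumptions 3–5 of [1]. In the notation of that paper, they give $\beta_t\le\beta$ and $A_i/A_t\ge C_a\tilde p^{\,t-i}$ with $\beta^2<\tilde p<1$. One can thus take $r=\beta/\sqrt{\tilde p}$, $\Gamma_t=1/(\sqrt{C_a}(1-r))$ and $\nu=\max(C_2/C_1,A_2/A_1)$.

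**Theorem 1.** *Let Assumptions 1–3 hold. Put $L'=L/(1-r)$, $\phi_b=\bar s_b+L'\eta_1$, and*

$$\Lambda_b=\log\Big(3+\max_{t\le T}\frac{\mathbf E\hat v_{t,b}}{\epsilon^2}\Big),\qquad \bar v=\max_{t\le T}\mathbf E\Big[\max_b\frac{v_{t-1,b}}{A_t}\Big].$$

*Then, with $C$ depending only on $\nu$,*

$$\begin{aligned}\min_{t\le T}\big(\mathbf E\|\nabla F(\theta_t)\|^{4/3}\big)^{3/2}\le{}& C\,\frac{\sqrt{\bar v}+\epsilon+\sqrt{\kappa_{\lceil T/2\rceil}}\max_b\phi_b}{T\eta_T}\\&\times\left[\Delta+\sum_bd_b\left(\Gamma_1^2\eta_1\phi_b\Lambda_b+\sum_{t=1}^T\Gamma_t^2\Big(L'\eta_t^2+\frac{\eta_t\phi_b^2\kappa_t}{\epsilon+\phi_b\sqrt{\kappa_t}}\Big)\right)\right].\end{aligned}$$

Under (2), the bracket is never larger than that of (3), up to schedule constants. It improves on it in two ways: $\sigma_b$ becomes $\bar s_b$, and $\sqrt{\kappa_t}$ becomes $\min(\sqrt{\kappa_t},\phi_b\kappa_t/\epsilon)$. In the prefactor, $\bar v\le\bar v_{T,B}$, and the one additional term vanishes when $\kappa_t\to0$.

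For example, let $a_t=1$ and assume (2). Then (3) is $\Omega(\log T/\sqrt T)$ for every admissible stepsize, because $\eta_t\sqrt{\kappa_t}\ge w_T/(\nu t)$ and $T\eta_T=w_T\sqrt T$. With $\eta_t=\eta/(\sqrt t\log^\gamma(t+2))$ and any $\gamma>1/2$, the sums in Theorem 1 converge, and the bound is $\mathcal O(\log^\gamma T/\sqrt T)$.

We now turn to exponential averaging.

**Assumption 4.** $a_t=\alpha^{-t}$ with $\alpha\in[1/2,1)$, and $\beta_t=\beta<\sqrt\alpha$. The stepsize is $\eta_t=\eta/\sqrt t$ or $\eta_t=\eta/(\sqrt t(1-\beta^t))$.

With $B=d$ and the second stepsize, this is Adam. Let

$$\kappa=1-\alpha,\qquad \Gamma=\max\Big\{2,\ \frac{1-\beta}{1-\beta/\sqrt\alpha}\Big\}.$$

The fraction increases with $\beta$ and equals $1+\sqrt\alpha$ at $\beta=\alpha$. Hence $\Gamma=2$ whenever $\beta\le\alpha$. Define

$$\ell_b=\frac{\epsilon^2}{\sigma_b^2}+\log\Big(3+\frac{\bar s_b}{\epsilon+\bar s_b\sqrt\kappa}\Big),\qquad \lambda_b=\bar s_b\sqrt{\frac{\kappa}{\ell_b}},\qquad \Psi_b=\frac{d_b\lambda_b^2}{\epsilon+\lambda_b},\qquad \Psi=\sum_b\Psi_b.$$

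As gradients may be unbounded, we measure stationarity by

$$\mathcal N(x)=\sum_b\frac{\|x_b\|^2}{\sigma_b+\epsilon+\|x_b\|/\sqrt{d_b}}.$$

Under (2), we have $\|\nabla F(\theta_t)\|^2\le(2\max_b\sigma_b+\epsilon)\,\mathcal N(\nabla F(\theta_t))$. Thus $\mathcal N$ controls the criterion of [1].

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. For $T\ge2$,*

$$\frac1T\sum_{t=1}^T\mathbf E\,\mathcal N(\nabla F(\theta_t))\le C\,\Psi+C'\,\frac{\log T}{\sqrt T}.$$

*Here $C$ depends only on $\Gamma$, and $C'$ depends only on $\eta,\alpha,\beta,\epsilon,L,\Delta$ and the $d_b,\sigma_b,s_b$.*

If $\epsilon\le\bar s_b\kappa^{1/4}$, then $\ell_b$ is of order $\log(1/\kappa)$. Otherwise, $\Psi_b\le d_b\bar s_b\kappa^{3/4}$. So, uniformly in $\epsilon$,

$$\Psi=\mathcal O\left(\sqrt{\frac{1-\alpha}{\log(1/(1-\alpha))}}\ \sum_bs_b\sqrt{d_b}\right). \tag{4}$$

The criterion of [8] is $\sum_b\sqrt{d_b}\|x_b\|$. By Cauchy–Schwarz, it is at most $\mathcal N(x)+(\mathcal N(x)\sum_bd_b(\sigma_b+\epsilon))^{1/2}$, so $\Psi$ plays the role that (1) plays in [8]. Bound (4) gains a logarithmic factor over (1) in all cases, and a further factor of up to $\sqrt{d_b}$ in each block.

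### 3.3 A Matching Lower Bound

The following theorem shows that $\Psi$ cannot be replaced by anything of smaller order.

**Theorem 3.** *Let $B\ge2$ and let Assumption 4 hold. Fix any $\epsilon,L>0$, $\delta\in(0,1)$, and $d_b,\sigma_b,s_b$ as in Assumption 2. There are a convex $F$, a point $\theta_1$ and bounded i.i.d. additive noise that satisfy Assumptions 1 and 2, such that with probability at least $1-\delta$,*

$$\mathcal N(\nabla F(\theta_t))\ge\frac{\Psi}{2000\,(128\Gamma)^2}\ \text{ for all }t,\qquad\text{and}\qquad F(\theta_t)\to\infty.$$

*If all blocks have the same $(d_b,\sigma_b,s_b)$, then (2) also holds. If moreover $s_b=\sigma_b=\sigma$, then*

$$\mathrm{Cov}_t(g_t)\preceq\sigma^2I,\ \text{ and every coordinate of }g_t\text{ has conditional second moment at most }\sigma^2. \tag{5}$$

Intuitively, for small $\epsilon$, a block can hide a slope of order $s_b\sqrt p$ in spikes of probability $p$, and move uphill between spikes. After a spike, its stepsize needs about $\ell_b/\kappa$ iterations to recover. The worst choice is therefore $p\approx\kappa/\ell_b$, which explains the logarithm. The height gained pays for a steeper descent in the other blocks.

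### 3.4 Effect of the Number of Blocks

We now specialize to equal blocks and return to the criterion of [1].

**Corollary 1.** *Let Assumption 4 hold with $\beta\le\alpha$. Take $B\ge2$ blocks of size $d/B$, with $\sigma_b=\sigma$ and $s_b=s$. Over all problems satisfying Assumptions 1, 2 and condition (2), the suprema of*

$$\inf_t\big(\mathbf E\|\nabla F(\theta_t)\|^{4/3}\big)^{3/2}\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbf E\|\nabla F(\theta_t)\|^2$$

*both equal $(\sigma+\epsilon)\Psi$ up to absolute constant factors.*

*Proof.* The first quantity is at most the second, which is bounded by Theorem 2. For the lower bound, use Theorem 3 with $\delta=1/2$ and $\|x\|^2\ge(\sigma+\epsilon)\mathcal N(x)$. ∎

Table 1 evaluates $(\sigma+\epsilon)\Psi$ in two ranges of $\epsilon$.

| Noise | $\epsilon\le s\sqrt{B\kappa/(d\log(1/\kappa))}$ | $\epsilon\ge\sigma$ |
|---|---|---|
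| condition (2) only ($s=\sigma\sqrt{d/B}$) | $d\,\sigma^2\sqrt{\kappa/\log(1/\kappa)}$ | $d\,\sigma^4\kappa/\epsilon^2$ |
| condition (5) ($s=\sigma$) | $\sqrt{dB}\,\sigma^2\sqrt{\kappa/\log(1/\kappa)}$ | $B\,\sigma^4\kappa/\epsilon^2$ |

*Table 1: Exact order of the worst-case floor of the squared gradient norm, with $\kappa=1-\alpha$.*

The first row is the sharp form of the $\mathcal O(1)$ bound in [1], and its entries do not depend on $B$. Thus, in these ranges, (2) alone cannot explain a benefit of blocks in the floor. The second row shows that weakly correlated noise can. The gain also occurs on a single problem.

**Corollary 2.** *Let $d\ge2$, and fix $\epsilon$ and parameters as in Assumption 4 with $\beta\le\alpha$. There is a convex problem satisfying Assumption 1 and (5) with the following property. For every $B$ dividing $d$, the value of $\limsup_T\frac1T\sum_{t\le T}\mathbf E\|\nabla F(\theta_t)\|^2$ for Adam exceeds its value for BAGM with $B$ equal blocks by a factor of*

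- *$\Omega(\sqrt{d/B})$, if $\epsilon\le\sigma\sqrt{B\kappa/(d\log(1/\kappa))}$;*
- *$\Omega(d/B)$, if $\epsilon\ge\sigma$.*

*Proof.* Take the problem of Theorem 3 for $d$ blocks of size one. It satisfies (5), so Theorem 2 applies to it for any partition, with $s_b=\sigma_b=\sigma$. The ratios follow from the second row of Table 1. ∎

## 4 Conclusion

We sharpened the convergence theorem for BAGM, and found the exact order of its worst-case error floor under exponential averaging. For small $\epsilon$, the floor is below the usual $\sqrt{1-\alpha}$ bound by the square root of a logarithm. For weakly correlated noise, it decreases polynomially with the block size.

The sharpness claim concerns only the floor. We do not claim that the vanishing terms are optimal, and we prove no lower bound for $B=1$. The hard problem, including its initial gap, depends on the hyperparameters.

## A Proof of Theorem 1

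In this appendix, Assumptions 1–3 hold, and $\lesssim$ hides factors that depend only on $\nu$. Sums over $t$ run from $1$ to $T$. When one block is fixed, we drop the index $b$, also from $d_b$ and $g_{t,b}$. Assumption 3 gives $\eta_t\le\nu\eta_i$ for $i\le t$. It also shows that $\rho_t=\sqrt{A_t/A_{t-1}}=(1-\kappa_t)^{-1/2}$ is non-increasing and at most $\sqrt\nu$ for $t\ge2$.

Let $G_t=\nabla F(\theta_t)$. For a fixed block, put

$$\mu_t=\|G_{t,b}\|,\qquad Y_t=\langle G_{t,b},g_{t,b}\rangle,\qquad V_t=v_{t-1}/A_t.$$

By Assumption 2, $\mathbf E_tY_t=\mu_t^2$ and $\mathrm{Var}_tY_t\le s^2\mu_t^2$.

For each block, fix a deterministic non-increasing sequence $\lambda_t\ge0$ such that $\lambda_t\sqrt{A_t}$ is non-decreasing. It is used only in the analysis. Let $e_t=\epsilon+\lambda_t$ and

$$h_t=\frac1{\sqrt{\hat v_t}+\epsilon},\qquad \tilde h_t=\frac1{\sqrt{\hat v_t}+e_t},\qquad \bar h_1=\frac1{e_1},\qquad \bar h_t=\rho_t\tilde h_{t-1}\ \ (t\ge2),\qquad q_t=\frac{\tilde h_t}{\bar h_t}.$$

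Both $\sqrt{A_t}/h_t$ and $\sqrt{A_t}/\tilde h_t$ are non-decreasing. Hence $q_t\le1$, and $h_t\le\sqrt{A_t/A_i}\,h_i$ for $i\le t$. The variable $\bar h_t$ is $\mathcal F_{t-1}$-measurable, and

$$\sqrt{V_t}+e_t/\sqrt\nu\ \le\ 1/\bar h_t\ \le\ \sqrt{V_t}+e_t. \tag{6}$$

We track the total stepsize that $g_i$ receives through the momentum. Define

$$H_i=\sum_{t=i}^Tc_{i,t}\eta_t\tilde h_t,\qquad \omega_i=\sum_{t=i}^Tc_{i,t}\eta_t\sqrt{A_t/A_i}\lesssim\Gamma_i\eta_i,\qquad R_i=\frac{H_i}{\omega_i\bar h_i}.$$

Let $\hat H_i=\mathbf E[H_i|\mathcal F_i]$, $\hat R_i=\mathbf E[R_i|\mathcal F_i]$ and $\zeta_i^2=\mathrm{Var}_i(\hat R_i)$. Since $h_t\|g_t\|\le\sqrt{d/\kappa_t}$, each iterate is bounded by a deterministic constant, and all expectations below are finite.

**Lemma 1.** *Let $u_t>0$ be deterministic, with $u_t\lesssim u_i$ for $i\le t$. For each block,*

$$\sum_tu_t\,\mathbf E\Big[\frac{\kappa_th_t^2\|g_t\|^2}{d}+\log\frac1{q_t}\Big]\lesssim u_1\Lambda+\sum_tu_t\kappa_t.$$

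*Proof.* The inequality $1-x\le\log(1/x)$ gives

$$\sum_{i\le t}\frac{\kappa_ih_i^2\|g_i\|^2}d\le\sum_{i\le t}\frac{v_i-v_{i-1}}{v_i+A_1\epsilon^2}\le\log\frac{A_t}{A_1}+\log\Big(1+\frac{\hat v_t}{\epsilon^2}\Big).$$

By telescoping,

$$\sum_{i\le t}\log\frac1{q_i}=\frac12\log\frac{A_t}{A_1}+\log\frac{\sqrt{\hat v_t}+e_t}{e_1}\le\frac12\log\frac{A_t}{A_1}+\log\Big(1+\frac{\sqrt{\hat v_t}}\epsilon\Big).$$

Moreover, $\log(A_t/A_1)\le\sum_{i=2}^ta_i/A_{i-1}\le\nu\sum_{i\le t}\kappa_i$. By Jensen's inequality, both partial sums have expectation $\lesssim\Lambda+\sum_{i\le t}\kappa_i$ for every $t\le T$.

Now replace $u_t$ by $\min_{i\le t}u_i$, which is non-increasing and within a constant factor of $u_t$. Summation by parts gives the claim. ∎

**Lemma 2.** *We have $0\le R_i\le1$. For $u_t$ as in Lemma 1,*

$$\sum_tu_t\mathbf E\zeta_t^2\lesssim u_1\Lambda+\sum_tu_t\kappa_t.$$

*Proof.* We have $\tilde h_t=\bar h_i\sqrt{A_t/A_i}\prod_{j=i}^tq_j$. So $R_i$ is an average of the products $\prod_{j=i}^tq_j$ over $i\le t\le T$, with deterministic weights proportional to $\eta_t\prod_{j=i+1}^t\beta_j\rho_j$. In particular, $R_i\in[0,1]$.

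Let $\varpi_i$ be the weight of $t=i$. For $i<T$,

$$R_i=q_i\big(\varpi_i+(1-\varpi_i)R_{i+1}\big)\ge q_iR_{i+1}.$$

Put $J_i=1-\hat R_i\in[0,1]$. Conditioning on $\mathcal F_i$ gives $J_i\le(1-q_i)+\mathbf E_{i+1}J_{i+1}$. Therefore

$$J_i^2-(\mathbf E_{i+1}J_{i+1})^2\le2(1-q_i)\le2\log(1/q_i).$$

Since $\zeta_i^2=\mathbf E_iJ_i^2-(\mathbf E_iJ_i)^2$, it follows that

$$\sum_{i\le t}\mathbf E\zeta_i^2\le1+2\sum_{i<t}\mathbf E\log(1/q_i)\lesssim\Lambda+\sum_{i\le t}\kappa_i.$$

Sum by parts as in Lemma 1. ∎

Let $x_{t,b}=\Gamma_th_{t,b}\|g_{t,b}\|$ and $x_t^2=\sum_bx_{t,b}^2$. Define

$$\mathcal D_b=\sum_t\eta_t\mathbf E[\bar h_{t,b}\mu_{t,b}^2],\qquad \mathcal S=\sum_t\eta_t^2\mathbf Ex_t^2,\qquad \chi=L'\max_{t\le T,\,b}\frac{\eta_t}{e_{t,b}},$$

$$\mathcal T_b=\sum_t\frac{\eta_t\lambda_{t,b}^2}{e_{t,b}}\mathbf Ex_{t,b}^2,\qquad \mathcal B_b=\sum_t\mathbf E\big|\mathrm{Cov}_t(Y_{t,b},\hat H_{t,b})\big|.$$

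We will use the bound

$$|\mathrm{Cov}_t(Y_t,\hat H_t)|=\omega_t\bar h_t|\mathrm{Cov}_t(Y_t,\hat R_t)|\le\omega_t\bar h_t\mu_ts\zeta_t. \tag{7}$$

**Proposition 1.** $\ \sum_b\mathcal D_b\lesssim(1+\chi)(\Delta+L'\mathcal S)+\sum_b(\mathcal T_b+\mathcal B_b)$.

*Proof.* Let $\pi_k=(1-r)r^k$. Assumption 3 gives

$$c_{i,t}h_{t,b}\|g_{i,b}\|\le\pi_{t-i}x_{i,b},\qquad\text{and hence}\qquad\|h_{t,b}m_{t,b}\|^2\le\sum_{i\le t}\pi_{t-i}x_{i,b}^2. \tag{8}$$

Let $\delta_t=\theta_{t+1}-\theta_t$, with $\delta_t=0$ for $t\le0$, and let $G_0=G_1$. By (8), $\sum_t\mathbf E\|\delta_t\|^2\lesssim\mathcal S$. Put

$$D_{t,k}=L^2(k+1)\sum_{j=t-1-k}^{t-1}\|\delta_j\|^2.$$

This is non-decreasing in $k$, and it bounds $\|G_t-G_i\|^2$ when $t-1-k\le i\le t$. Since $\sum_k\pi_k(k+1)^2\le2/(1-r)^2$,

$$\sum_t\sum_{k\ge0}\pi_k\mathbf ED_{t,k}\lesssim L'^2\mathcal S. \tag{9}$$

*Step 1: descent.* By smoothness,

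$$\sum_{t,b}\eta_t\mathbf E[h_{t,b}\langle G_{t,b},m_{t,b}\rangle]\le\Delta+\frac L2\sum_t\mathbf E\|\delta_t\|^2.$$

We make two replacements on the left.

First, replace $h_t$ by $\tilde h_t$. As $h_t-\tilde h_t=\lambda_th_t\tilde h_t$ and $\tilde h_t\le\min(\bar h_t,1/e_t)$, for any $c\in(0,1)$,

$$(h_t-\tilde h_t)|\langle G_{t,b},m_{t,b}\rangle|\le c\,\bar h_t\mu_t^2+\frac{\lambda_t^2}{c\,e_t}\|h_tm_{t,b}\|^2.$$

The sequence $\lambda_t^2/e_t$ is non-increasing. By (8), the total error is $\lesssim\sum_b(c\mathcal D_b+\mathcal T_b/c)$.

Second, expand $m_t$ and replace $\langle G_{t,b},g_{i,b}\rangle$ by $Y_{i,b}$. By (8), Cauchy–Schwarz and (9), the total error is at most

$$\sum_t\sum_{i\le t}\pi_{t-i}\eta_t\mathbf E[\|G_t-G_i\|x_i]\lesssim L'\mathcal S.$$

The left side has now become $\sum_{i,b}\mathbf E[Y_{i,b}H_{i,b}]$. In each block, $\mathbf E[Y_iH_i]=\mathbf E[\mu_i^2H_i]+\mathbf E\,\mathrm{Cov}_i(Y_i,\hat H_i)$. Thus

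$$\sum_{i,b}\mathbf E[\mu_{i,b}^2H_{i,b}]\lesssim\Delta+L'\mathcal S+\sum_b(c\mathcal D_b+\mathcal T_b/c+\mathcal B_b). \tag{10}$$

*Step 2: comparison with $\mathcal D_b$.* Put $c_{0,t}=\prod_{j=1}^t\beta_j$, so that $\sum_{i=0}^{t-1}c_{i,t-1}=1$. Then

$$\mu_t^2\le2\sum_{i=0}^{t-1}c_{i,t-1}\big(\mu_i^2+\|G_{t,b}-G_{i,b}\|^2\big).$$

Multiply by $\eta_t\bar h_t$. For the terms $\mu_i^2$ with $i\ge1$, use $\eta_t\bar h_t\lesssim\eta_{t-1}\tilde h_{t-1}$. For the other terms, use $\eta_t\bar h_t\lesssim\chi/L'$, which follows from (6). We obtain

$$\sum_b\mathcal D_b\lesssim\sum_{i,b}\mathbf E[\mu_{i,b}^2H_{i,b}]+\frac\chi{L'}\left(\frac{\|G_1\|^2}{1-r}+\sum_t\sum_{i=0}^{t-1}c_{i,t-1}\mathbf ED_{t,t-1-i}\right).$$

Under the weights $c_{i,t-1}$, the lag $t-1-i$ is at least $k$ with probability at most $r^k$. It is thus stochastically dominated by $\pi$, and the double sum is $\lesssim L'^2\mathcal S$ by (9). Also, $\|G_1\|^2\le2L\Delta$.

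Insert (10), and take $c$ small enough to absorb $c\sum_b\mathcal D_b$. ∎

### A.1 Proof of Theorem 1

Take $\lambda_{t,b}=\phi_b\sqrt{\kappa_t}$. This is admissible, as $\lambda_{t,b}\sqrt{A_t}=\phi_b\sqrt{a_t}$. Since $\kappa_1=1$ and $\phi_b\ge L'\eta_1$, we have $\chi\le\max_tw_t/w_1\le\nu$.

For a fixed block, the weights

$$u_t=\frac{\Gamma_t^2\eta_t}{e_t}=\frac{\Gamma_t^2w_t}{\epsilon/\sqrt{\kappa_t}+\phi}$$

satisfy the condition of Lemma 1, and $u_1\le\Gamma_1^2\eta_1/\phi$. By (6), (7) and $s^2\le d\phi^2$,

$$\mathcal B_b\lesssim c\mathcal D_b+\frac{d\phi^2}c\sum_tu_t\mathbf E\zeta_t^2.$$

Moreover, $\mathcal T_b=\phi^2\sum_tu_t\mathbf E[\kappa_th_t^2\|g_t\|^2]$. Lemmas 1 and 2 give

$$\mathcal T_b+\mathcal B_b\lesssim c\mathcal D_b+\frac dc\left(\Gamma_1^2\eta_1\phi\Lambda+\sum_t\frac{\Gamma_t^2\eta_t\phi^2\kappa_t}{\epsilon+\phi\sqrt{\kappa_t}}\right).$$

Lemma 1 with weights $\Gamma_t^2w_t^2$ gives $\mathcal S\lesssim\sum_bd_b(\Gamma_1^2\eta_1^2\Lambda_b+\sum_t\Gamma_t^2\eta_t^2)$. For small $c$, Proposition 1 therefore bounds $\sum_b\mathcal D_b$ by a constant times the bracket in the theorem.

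Finally, Hölder's inequality and (6) give

$$\big(\mathbf E\|G_t\|^{4/3}\big)^{3/2}\le\mathbf E\Big[\sum_b\bar h_{t,b}\mu_{t,b}^2\Big]\Big(\sqrt{\bar v}+\epsilon+\sqrt{\kappa_t}\max_b\phi_b\Big).$$

Average over $\lceil T/2\rceil\le t\le T$, and use $\eta_T\le\nu\eta_t$. ∎

## B Proof of Theorem 2

Under Assumption 4, $\kappa_t=\kappa/(1-\alpha^t)$ and $w_t$ is non-increasing. Assumption 3 holds with $\nu=3$, $r=\beta/\sqrt\alpha$ and $\Gamma_t=\Gamma/\sqrt{1-\alpha^t}$.

From now on, $\lesssim$ hides factors that depend only on $\Gamma$. The notation $\mathcal O(\cdot)$ hides deterministic constants that depend on the same parameters as $C'$, and on an auxiliary $c\in(0,1)$. Let $W_T=\sum_t\eta_t$.

We apply Appendix A with the constant sequence $\lambda_{t,b}=\lambda_b$. For a fixed block, $e=\epsilon+\lambda$, $\lambda\le\bar s\le\sigma$ and $\Psi_b=s^2\kappa/(\ell e)$.

As $x_t=\mathcal O(1)$, (8) gives, on every sample path,

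$$\|G_t-G_i\|=\mathcal O((t-i)\eta_i)\ \text{ for }i\le t,\qquad \|G_t\|=\mathcal O(\sqrt t). \tag{11}$$

So $\chi=\mathcal O(1)$, while $\mathcal S$ and $\Lambda_b$ are $\mathcal O(\log T)$. Any fixed number of initial iterations contributes $\mathcal O(1)$ to the sums below. We may thus use $\Gamma_t\le2\Gamma$ and $\omega_t\lesssim\eta_t$.

Since $\kappa_t\to\kappa$ geometrically, Lemmas 1 and 2 with $u_t=\eta_t$ give

$$\sum_t\eta_t\mathbf E\Big[\zeta_t^2+\log\frac1{q_t}\Big]\lesssim\kappa W_T+\mathcal O(\log T),\qquad \mathcal T_b\lesssim\Psi_bW_T+\mathcal O(\log T). \tag{12}$$

For a fixed block, let $\xi_i=g_{i,b}-G_{i,b}$ and

$$n_t=\sum_{i\le t}\frac{a_i}{A_t}\frac{\|\xi_i\|^2}d,\qquad f_t=\frac{\mu_t^2}{\sigma+\epsilon+\mu_t/\sqrt d}.$$

Then $\mathbf En_t\le\sigma^2$. Minkowski's inequality, (11) and $a_i/A_t\le\alpha^{t-i}$ give

$$\sqrt{\hat v_t}\le\sqrt{n_t}+\mu_t/\sqrt d+\mathcal O(\eta_t). \tag{13}$$

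**Lemma 3.** $\ \sum_t\eta_t\mathbf Ef_t\le6\mathcal D_b+\mathcal O(\log T)$.

*Proof.* As a function of $\mu_t$, $f_t$ is $\sqrt d$-Lipschitz. So $|f_t-f_i|=\mathcal O((t-i)\eta_i)$ by (11). Since $f_i$ is $\mathcal F_{i-1}$-measurable,

$$\mathbf E[f_t\|\xi_i\|^2]/d\le\sigma^2\mathbf Ef_t+\mathcal O((t-i)\eta_i).$$

Averaging over $i$ gives $\mathbf E[f_tn_t]\le\sigma^2\mathbf Ef_t+\mathcal O(\eta_t)$. Using $\mathbf 1\{n_t>2\sigma^2\}\le n_t/(2\sigma^2)$, we get

$$\mathbf Ef_t\le2\,\mathbf E[f_t\mathbf 1\{n_t\le2\sigma^2\}]+\mathcal O(\eta_t).$$

Suppose that $n_t\le2\sigma^2$ and $t$ is large. Then (6), $V_t\le\hat v_t$ and (13) give $1/\bar h_t\le3(\sigma+\epsilon+\mu_t/\sqrt d)$, that is, $f_t\le3\bar h_t\mu_t^2$. Multiply by $\eta_t$ and sum. ∎

**Lemma 4.** *For every $c\in(0,1)$, $\ \mathcal B_b\lesssim c\,\mathcal D_b+c^{-3}\Psi_bW_T+\mathcal O(\log T)$.*

*Proof.* Let $K=(\bar s/e)^{1/4}$. As $e\le\epsilon+\bar s\sqrt\kappa$, we have $\ell\le\epsilon^2/\sigma^2+\log(3+K^4)$. We distinguish three cases.

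**Case 1: $K<4$ and $\sigma\ge c\epsilon$.** Here $\ell\lesssim c^{-2}$. By (6),

$$\bar h_t\mu_ts\zeta_t\lesssim c\,\bar h_t\mu_t^2+\frac{s^2\zeta_t^2}{ce}.$$

The claim follows from (7), (12) and $s^2\kappa/e=\ell\Psi_b$.

**Case 2: $K\ge4$.** Here $\sigma\ge\bar s\ge\epsilon$, so $\ell\lesssim\log(K/2)\le K$. Let $M=K^2e$, and define

$$P_t=\{V_t\le K^2e^2\}\in\mathcal F_{t-1},\qquad E_t=\{\hat v_t>M^2\},$$

$$p_t=\mathbf P_t(E_t),\qquad N_t=\mathbf E_t[\|g_t\|^2\mathbf 1_{E_t^c}].$$

Outside $P_t$, we have $\bar h_t\le1/(Ke)$, and so

$$\bar h_t\mu_ts\zeta_t\le c\,\bar h_t\mu_t^2+\frac{s^2\zeta_t^2}{cKe}.$$

By (12) and $\ell\lesssim K$, these iterations satisfy the claimed bound.

On $P_t$, we use

$$|\mathrm{Cov}_t(Y_t,\hat R_t)|\le c\mu_t^2+\mu_ts\sqrt{p_t/c}+\mu_t\zeta_t\sqrt{N_t}. \tag{14}$$

If $p_t>c$, this holds because the left side is at most $\mu_ts$. If $p_t\le c$, split $Y_t=Y_t\mathbf 1_{E_t}+Y_t\mathbf 1_{E_t^c}$. As $\hat R_t\in[0,1]$, the first part contributes at most $\mathbf E_t[|Y_t|\mathbf 1_{E_t}]\le\mu_t^2p_t+\mu_ts\sqrt{p_t}$. The second contributes at most $\mu_t\sqrt{N_t}\,\zeta_t$. This proves (14).

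Multiplying by $\bar h_t\lesssim1/e$ and using Young's inequality,

$$\bar h_t|\mathrm{Cov}_t(Y_t,\hat R_t)|\lesssim c\,\bar h_t\mu_t^2+\frac{s^2p_t}{c^2e}+\frac{dM^3\zeta_t^2}{ce^2}+\frac{c\,\mu_t^2N_t}{dM^3}. \tag{15}$$

We sum the last three terms against $\eta_t\mathbf 1_{P_t}$.

(a) On $P_t\cap E_t$, (6) gives $1/q_t\ge(K^2+1)/(K+1)\ge K/2$. Therefore

$$\mathbf E[p_t\mathbf 1_{P_t}]\le\frac{\mathbf E\log(1/q_t)}{\log(K/2)}.$$

By (12), the second term of (15) contributes $\lesssim c^{-2}\Psi_bW_T+\mathcal O(\log T)$.

(b) Since $s^2=dK^8e^2$, we have $dM^3/e^2=s^2/(K^2e)$. By (12), the third term contributes $\lesssim c^{-1}\Psi_bW_T+\mathcal O(\log T)$.

(c) For the fourth term, it suffices to show that, on every sample path,

$$\sum_t\eta_t\mu_t^2\frac{\|g_t\|^2\mathbf 1_{E_t^c}}d\le3M^3\sum_t\eta_t\bar h_t\mu_t^2+\mathcal O(\log T). \tag{16}$$

Let $\psi_t=(M^2-\hat v_t)_+$, with $\hat v_0=0$. From $\hat v_t=V_t+\kappa_t\|g_t\|^2/d$ and $V_t=(1-\kappa_t)\hat v_{t-1}$,

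$$\frac{\kappa_t\|g_t\|^2\mathbf 1_{E_t^c}}d\le(M^2-V_t)_+-\psi_t\le\psi_{t-1}-\psi_t+\kappa_tM^2\mathbf 1\{V_t\le M^2\}.$$

Multiply by $k_t=\eta_t\mu_t^2/\kappa_t$ and sum. By (6), $\mathbf 1\{V_t\le M^2\}\le2M\bar h_t$. So the last term contributes at most $2M^3\sum_t\eta_t\bar h_t\mu_t^2$.

The other terms sum to at most $k_1M^2+\sum_{t\ge2}(k_t-k_{t-1})\psi_{t-1}$. Consecutive values of $\eta_t/\kappa_t$ differ by $\mathcal O(\eta_t^2)$. With (11), this gives $|k_t-k_{t-1}|=\mathcal O(\eta_t^2)(1+\mu_t^2)$. Also, $\psi_{t-1}\le M^2\mathbf 1\{V_t\le M^2\}$. Thus

$$|k_t-k_{t-1}|\psi_{t-1}=\mathcal O(\eta_t^2)(1+\bar h_t\mu_t^2).$$

For large $t$, this is at most $\mathcal O(\eta_t^2)+M^3\eta_t\bar h_t\mu_t^2$, which proves (16).

**Case 3: $\sigma<c\epsilon$.** Here $\epsilon\le e\le2\epsilon$ and $\ell\lesssim\epsilon^2/\sigma^2$. By (7) and $\zeta_t\le1$, the iterations with $\mu_t>s/c$ contribute $\lesssim c\mathcal D_b+\mathcal O(1)$. For the others, $\mu_t\le\epsilon\sqrt d$, and so $\mu_t^2/\epsilon\le3f_t$.

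Continue the algorithm beyond $T$, and define

$$y_t=1-e\tilde h_t=\frac{\sqrt{\hat v_t}}{\sqrt{\hat v_t}+e},\qquad U_t=\sum_{k\ge0}(1-\beta)\beta^ky_{t+k},\qquad \hat U_t=\mathbf E[U_t|\mathcal F_t].$$

As $\eta_t-\eta_{t+k}=\mathcal O(k\eta_t/t)$,

$$H_t=\eta_t(1-U_t)/e+\mathcal O(\eta_t/t+\eta_t\beta^{T-t}).$$

The remainders sum to $\mathcal O(1)$. Hence the iterations with $\mu_t\le s/c$ contribute at most

$$3c\sum_t\eta_t\mathbf Ef_t+\frac{s^2}{c\epsilon}\sum_t\eta_t\mathbf E\,\mathrm{Var}_t(\hat U_t)+\mathcal O(1). \tag{17}$$

For $t\ge2$, $y_t\ge y_{t-1}/\rho_t$. As $\rho_t$ is non-increasing, also $U_t\ge U_{t-1}/\rho_t$. With $\gamma_t=\mathbf E\hat U_t^2\in[0,1]$ and $\gamma_0=0$, it follows that $\mathbf E\,\mathrm{Var}_t(\hat U_t)\le\gamma_t-(1-\kappa_t)\gamma_{t-1}$. Summing by parts,

$$\sum_t\eta_t\mathbf E\,\mathrm{Var}_t(\hat U_t)\le\kappa\sum_t\eta_t\gamma_t+\mathcal O(1).$$

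Next, $y_j\le\min(1,\sqrt{\hat v_j}/\epsilon)$. Jensen's inequality, (13) and (11) give

$$\gamma_t\lesssim\frac{\sigma^2}{\epsilon^2}+\mathbf E\min\Big(1,\frac{\mu_t^2}{d\epsilon^2}\Big)+\mathcal O(\eta_t^2)\le\frac{\sigma^2}{\epsilon^2}+\frac{3\,\mathbf Ef_t}{d\epsilon}+\mathcal O(\eta_t^2).$$

We have $s^2\kappa\sigma^2/\epsilon^3\lesssim\Psi_b$ and $s^2/(cd\epsilon^2)\le c$. So (17) is $\lesssim c\sum_t\eta_t\mathbf Ef_t+c^{-1}\Psi_bW_T+\mathcal O(1)$. Lemma 3 completes this case. ∎

### B.1 Proof of Theorem 2

Insert (12) and Lemma 4 into Proposition 1. Take $c$ small, depending only on $\Gamma$. This gives $\sum_b\mathcal D_b\lesssim\Psi W_T+\mathcal O(\log T)$. By Lemma 3, the same bound holds for $\sum_t\eta_t\mathbf E\,\mathcal N(G_t)$. The theorem follows from $\eta_t\ge\eta/\sqrt T$ and $W_T\le2\eta\sqrt T+\mathcal O(1)$. ∎

## C Proof of Theorem 3

We first study one block driven by a two-sided sequence of bounded i.i.d. gradients $g_k$ with mean $G_b$. Define the stationary quantities

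$$m=\sum_{k\ge0}(1-\beta)\beta^kg_{-k},\qquad v=\sum_{k\ge0}\kappa\alpha^k\frac{\|g_{-k}\|^2}d,\qquad h=\frac1{\sqrt v+\epsilon}.$$

We call $\mathbf E[h\langle G_b,m\rangle]$ the *descent rate* of the block. Let $c_0=(128\Gamma)^{-2}$, and let $e=\epsilon+\lambda$ as in Appendix B.

**Lemma 5.** *There is a bounded distribution with covariance at most $s^2I$ and $\mathbf E\|g\|^2\le d\sigma^2$ whose descent rate is at most $-c_0\Psi_b/64$. Each coordinate has second moment at most $s^2$.*

*Proof.* Put

$$p=c_0\kappa/\ell,\qquad \tau=s\sqrt p/4,\qquad \sigma'=\min(\epsilon,\sigma),\qquad M=\max(\bar s,\sigma').$$

With probability $1-p$, let $g=(-\tau,0,\dots,0)$. With probability $p$, let $g$ be a *spike*

$$g=\Big(\frac{(2-p)\tau}p,\ \pm\frac{\sigma'}{4\sqrt p},\ \dots,\ \pm\frac{\sigma'}{4\sqrt p}\Big),$$

with independent uniform signs.

The mean is $G_b=(\tau,0,\dots,0)$, and the covariance is diagonal. The first coordinate has second moment $(4-3p)\tau^2/p\le s^2/4$, and the others have $\sigma'^2/16$. This gives the moment claims.

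On a spike, $\|g\|^2/d$ equals a constant $Q\ge\tau^2/d$. As $\sigma'\le s$,

$$M^2/(16p)\le Q\le M^2/p.$$

The definition of $\ell$ gives

$$M\sqrt\ell\ge\max(\bar s,\epsilon)\ge e/2,\qquad M/e\le\max(1,\bar s/e)\le\sqrt\ell\exp(\ell)\le\exp(2\ell). \tag{18}$$

Let $N=\lceil4\ell/\kappa\rceil$. With probability at least $1-pN\ge1-5c_0$, none of $g_0,\dots,g_{-N+1}$ is a spike. Conditionally on this event, (18) shows that the mean of $v$ is at most

$$\tau^2/d+\alpha^NM^2\le\lambda^2+e^2.$$

Since $h$ is convex in $v$, Jensen's inequality gives $\mathbf Eh\ge(1-5c_0)/(2e)$.

Let $m^{(1)}$ be the first coordinate of $m$. Split the $k$th term of $\mathbf E[hm^{(1)}]$ according to whether $g_{-k}$ is a spike. Removing a spike can only increase $h$, so $\mathbf E[h\mid g_{-k}\text{ is not a spike}]\ge\mathbf Eh$. If $g_{-k}$ is a spike, then $h\le(\kappa\alpha^kQ)^{-1/2}$. Using $\sum_k(1-\beta)\beta^k\alpha^{-k/2}\le\Gamma$ and (18),

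$$\mathbf E[hm^{(1)}]\le-\frac{(1-p)(1-5c_0)\tau}{2e}+\frac{2\Gamma\tau}{\sqrt{\kappa Q}}\le-\frac{3\tau}{8e}+\frac{8\Gamma\sqrt{c_0}\,\tau}{M\sqrt\ell}\le-\frac\tau{4e}.$$

The descent rate is therefore at most $-\tau^2/(4e)=-c_0\Psi_b/64$. ∎

**Lemma 6.** *Let all coordinates of $G_b$ equal $\mu/\sqrt d$, where $\mu\ge0$. If $\mu\le\sigma\sqrt d/4$, let $g=G_b+\xi$, where $\xi$ has independent coordinates uniform on $\{\pm\sigma/2\}$. Otherwise, let $g=G_b$. The descent rate is at most*

$$\frac{5\mu^2}{\sigma+\epsilon+\mu/\sqrt d}.$$

*Proof.* In both cases, $\|g\|/\sqrt d\ge\max(\sigma/4,\mu/\sqrt d)$. Hence $h\le5/(\sigma+\epsilon+\mu/\sqrt d)$, which settles the noiseless case.

In the noisy case, $\|g_{-k}\|^2=\mu^2+d\sigma^2/4+2\langle G_b,\xi_{-k}\rangle$. Given the other samples, $h$ is thus a decreasing function of the centered variable $\langle G_b,\xi_{-k}\rangle$. So $\mathbf E[h\langle G_b,\xi_{-k}\rangle]\le0$, and the descent rate is at most $\mu^2\mathbf Eh$. ∎

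### C.1 Proof of Theorem 3

*The noise.* Let $J$ consist of the $\lfloor B/2\rfloor$ blocks with the smallest $\Psi_b$, and let $I$ consist of the others. Then $\Psi_I=\sum_{b\in I}\Psi_b\ge\Psi/2$. Use Lemma 5 for the blocks in $I$. Use Lemma 6 for the blocks in $J$, with $\mu_b$ defined by

$$\frac{\mu_b^2}{\sigma_b+\epsilon+\mu_b/\sqrt{d_b}}=\frac{c_0\Psi_I}{1000|J|}. \tag{19}$$

Sample the blocks independently, and write the resulting vector as $G+\xi$ with $\mathbf E\xi=0$. The noise $\xi$ satisfies Assumption 2, and $\mathcal N(G)\ge c_0\Psi/2000$. The descent rates sum to at most $c_0\Psi_I(1/200-1/64)<0$.

*The linear run.* Run BAGM with $g_t=G+\xi_t$, where the $\xi_t$ are independent copies of $\xi$. Let

$$Z_t=-\sum_bh_{t,b}\langle G_b,m_{t,b}\rangle,\qquad\text{so that}\qquad\langle G,\theta_{t+1}-\theta_1\rangle=\sum_{i\le t}\eta_iZ_i.$$

The noise is bounded and $\epsilon>0$, so $Z_t$ differs from its stationary version by $o(1)$. The stationary version is a bounded function of a shifted i.i.d. sequence. By Birkhoff's ergodic theorem, $\frac1t\sum_{i\le t}Z_i$ converges almost surely to a positive constant.

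Since $\eta_t$ decreases and $\sum_t\eta_t=\infty$, summation by parts gives $\sum_{i\le t}\eta_iZ_i\to\infty$ almost surely. These sums do not depend on $\theta_1$, and their infimum is almost surely finite. We can therefore choose $\theta_1$ such that, with probability at least $1-\delta$, $\langle G,\theta_t\rangle\ge0$ for all $t$.

*The objective.* Let $F(\theta)=\varphi(\langle G,\theta\rangle)$, where

$$\varphi'(x)=\min\{1,(1+Lx/\|G\|^2)_+\},$$

and let $f(\theta;\xi)=F(\theta)+\langle\xi,\theta\rangle$. Then $F$ is convex, $L$-smooth and bounded below, and $\nabla F=G$ wherever $\langle G,\theta\rangle\ge0$. On the event above, induction shows that the run on $F$ coincides with the linear run. Thus $\nabla F(\theta_t)=G$ for all $t$, and $F(\theta_t)\to\infty$.

*Identical blocks.* In this case, $|I|\le2|J|$ and $\Psi_b\le d_b\sigma_b^2/(\sigma_b+\epsilon)$. So the right side of (19) is at most $d_b\sigma_b^2/(500(\sigma_b+\epsilon))$. The left side is increasing in $\mu_b$, and at $\mu_b=\sigma_b\sqrt{d_b}/4$ it is at least $d_b\sigma_b^2/(20(\sigma_b+\epsilon))$. Hence $\mu_b\le\sigma_b\sqrt{d_b}/4$, and every coordinate of $G+\xi$ in the blocks of $J$ has second moment at most $\sigma_b^2$.

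As $0\le\varphi'\le1$, the coordinates of $\nabla F(\theta)+\xi$ have second moments no larger than those of $G+\xi$. Together with Lemma 5, this gives (2). The covariance of $\xi$ is diagonal, so it also gives (5) when $s_b=\sigma_b=\sigma$. ∎
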